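\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fr}{\textsc{frantic}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The Price of Local Loops: Tight Bounds for Network Tomography with Few Traversals per Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many non-adaptive, noiseless probes are needed to recover the delays of at most $k$ congested links in a connected undirected network with $n$ links, where $2\le k\le n/2$. A probe is a walk with arbitrary endpoints that traverses no link more than $M$ times, and each delay vector must be recovered with probability $9/10$. We determine the worst-case answer up to absolute constants for every $M$. It is $\Theta(n)$ for $M\le2$ and $\Theta(k\lceil\log n/\log(kM)\rceil)$ for $M\ge4$; these two cases follow from known techniques. At $M=3$ a new regime appears. The answer is $\Theta(\sqrt{nk})$ for non-negative delays and $\Theta(\sqrt{nk\log n/\log k})$ for delays of either sign. For non-negative delays and $M=3$ we also determine the optimum on every individual network, up to an absolute constant, from its tree of bridges. The main tool is that, for non-negative delays, $O(D+k\log n/\log k)$ probes with $M=2$ suffice on any network of diameter $D$. This is optimal on every tree. Our results concern the number of probes; we make no claim of fast decoding.
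\end{abstract}

\section{Introduction}

Network tomography infers the delays inside a network from the travel times of test packets~\cite{Vardi}. If only $k$ of the $n$ links are congested, this is a compressive sensing problem in which every row of the matrix must list the traversal counts of a walk. Xu \emph{et al.}~\cite{XMT} obtain such rows from random walks in well-connected networks. Wang \emph{et al.}~\cite{WXMT} allow any topology, but their bound carries the radius of the network as a factor.

Cai, Bakshi, Jaggi and Chen~\cite{FRANTIC} removed the topology from the count by letting a packet bounce back and forth on a link. Their \fr{} algorithm uses $O(k\lceil\log n/\log M\rceil)$ probes on every connected network. They describe $M$ as the limit on how often a packet may cross one link, and note that it is typically a small constant. In the construction, however, $M$ bounds the matrix entries, and an entry $a$ costs $2a$ crossings on top of those made by a spanning walk. The difference is immaterial for large $M$. For a small limit that is actually enforced, can a bound of this kind still hold? If not, what replaces it?

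\section{Our contribution}

\subsection{Summary}
Write $F=k\log n/\log k$. This is the order of the number of $0$--$1$ measurements needed when there is no network constraint~\cite{BM}. Except where we say otherwise, a scheme is randomized and must succeed on each fixed delay vector.
\begin{itemize}
\item The bound of~\cite{FRANTIC} can be met on all networks with four traversals per link, but not with three. With three, the worst network needs $\Theta(\sqrt{nk})$ probes for non-negative delays and $\Theta(\sqrt{nF})$ for delays of either sign.
\item For three traversals and non-negative delays, an explicit formula gives the optimal number of probes on \emph{every} network, up to an absolute constant.
\item For two traversals and non-negative delays, the diameter costs an additive term rather than a factor. We need $O(D+F)$ probes, and no tree can do with fewer.
\end{itemize}
We also observe that, for $M\ge4$, node delays can be identified without the isolation assumption made in~\cite{FRANTIC}.

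\subsection{Techniques and results}
Section~\ref{sec:tree} solves a compressive sensing problem on a rooted tree (Theorem~\ref{thm:tree}). It uses a weighted random colouring and a count of the ways in which two non-negative vectors can disagree. Section~\ref{sec:schemes} turns this into probes, and Section~\ref{sec:lower} proves the matching lower bounds. Table~\ref{tab} compares the results with earlier work.

Several ingredients are borrowed. Subtracting a reference walk from a walk with loops is the idea of~\cite{FRANTIC}, which extends the hubs of~\cite{WXMT}. Measurements that contain a single non-zero term are the leaves of~\cite{SHOFA}. We use the matrices of Bshouty and Mazzawi~\cite{BM}, Jaeger's theorem on even subgraphs~\cite{Jaeger}, Erd\H{o}s's Littlewood--Offord inequality~\cite{Erdos} with a standard rank argument, heavy paths~\cite{ST}, and Kraft's inequality. The case $M\ge4$ for links, and the linear worst case for $M\le2$, are routine given~\cite{FRANTIC,BM,Harvey,WXMT} and are included to complete the picture.

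\subsection{Explanation of parameters}
Throughout, $M$ counts all traversals of a link by one probe, in both directions together. We optimize only the number of probes. Our probes may cover the whole network, our decoders search over supports, and our constants are large. In particular, we do not improve the path lengths or the decoding time of \fr.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|c|c|l|l|l|}
\hline
Reference & Traversals & \# Probes & Guarantee & Topology\\
\hline\hline
\cite{WXMT} with \cite{BM} & $2$ & $O(\min\{n,DF\})$ & all real vectors & any\\
\cite{Harvey} & $2$ & $O(D+\log^2n)$ & any one failed link & any\\
\cite{FRANTIC} & $O(M)$ & $O(k\lceil\log n/\log M\rceil)$ & each real vector & any\\
\hline
This paper & $2$ & $O(D+F)$ & each non-negative vector & any; tight on every tree\\
 & $3$ & $\Theta(F+\min_h\{h+k\Gamma(h)\})$ & each non-negative vector & every network\\
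 & $3$ & $\Theta(\sqrt{nk})$ & each non-negative vector & worst case\\
 & $3$ & $\Theta(\sqrt{nF})$ & each, or all, real vectors & worst case\\
\hline
\end{tabular}
\caption{Comparison with earlier work}\label{tab}
\begin{minipage}{0.95\linewidth}
The tree scheme of~\cite{WXMT} runs an unconstrained design on each layer separately; the first row inserts the design of~\cite{BM} into it. Its guarantee is stronger than that of our $O(D+F)$ bound. Lines need linearly many connected measurements~\cite{Harvey,WXMT}. Boolean tests for several failures in well-connected graphs are studied in~\cite{CKMS,SW}. We know of no earlier sublinear worst-case upper bound, or lower bound polynomial in $n$, for three traversals. The quantity $\Gamma$ is defined in~\eqref{eq:gamma}.
\end{minipage}
\end{table}

\section{Model and problem formulation}

\noindent\emph{\underline{Network and delay model}:}
The network $\cN=(\cV,\cE)$ is a known connected simple graph with $n$ links and diameter $D$. The delay vector $d\in\mathbb R^{\cE}$ is $k$-sparse, meaning that it has at most $k$ non-zero entries, and $2\le k\le n/2$. Logarithms have base $2$ unless marked, and all implied constants are absolute. We have
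\begin{equation}\label{eq:F}
\max\{k,\log n\}\le F\le k(1+\log(n/k))\le2\sqrt{nk}.
\end{equation}

\noindent\emph{\underline{Measurement model}:}
An \emph{$M$-probe} is a walk that traverses each link at most $M$ times. Its output is the sum of the delays along it, with multiplicity. A \emph{scheme} consists of a possibly random list of $m$ probes, chosen in advance, and a decoder that sees the probes and their outputs. For each admissible $d$ it must return $d$ with probability at least $9/10$. Let $m_M^+(\cN,k)$ be the least $m$ when the non-negative $k$-sparse vectors are admissible. Let $m_M^\pm(\cN,k)$ be the least $m$ when all real $k$-sparse vectors are, as in~\cite{FRANTIC}. Clearly $m_M^+\le m_M^\pm\le n$.

\noindent\emph{\underline{Measurements on a rooted tree}:}
A \emph{root path} is a downward path that starts at the root. An \emph{antichain} is a set of edges no two of which lie on a common root path. For a vector $x$ on the edges, $\sigma_e(x)$ is the sum of $x$ over $e$ and all edges below it. An \emph{antichain measurement} returns $\sum_{e\in A}\sigma_e(x)$ for an antichain $A$. A \emph{chain measurement} returns $\sum_{e\in X}x_e$ for a subset $X$ of a root path.

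\noindent\emph{\underline{The bridge tree}:}
A \emph{bridge} is a link whose removal disconnects $\cN$. Contracting all other links gives a tree $T$, which we root anywhere. A node of $\cN$ is \emph{below} the bridge $e$ if $e$ separates it from the root. The \emph{height} $\eta(e)$ is the largest number of edges on a downward path of $T$ that starts with $e$. For an integer $h\ge1$, define the \emph{grade} $g_h(e)$ and the quantity $\Gamma(h)$ by
\begin{equation}\label{eq:gamma}
g_h(e)=\max\Big\{0,\Big\lceil\log_k\frac{\eta(e)}h\Big\rceil\Big\},\qquad
\Gamma(h)=\max_{A\text{ antichain of }T}\ \sum_{e\in A}g_h(e).
\end{equation}

\section{Key ideas}

\noindent\underline{\bf Idea 1}: \emph{A loop on a bridge uses up an endpoint.}
A walk crosses a bridge an even number of times unless the bridge separates its endpoints. So a $3$-probe can loop on bridges along only one path of $T$. Consider a spider with $n/y$ legs of length $y$. In every leg that contains neither endpoint, a probe just goes down and comes back. With far fewer than $y$ probes, such visits leave most neighbouring links unseparated, and then each leg needs $\Omega(k)$ endpoints. This costs $\Omega(\min\{y,kn/y\})$ probes, which is $\Omega(\sqrt{nk})$ for the worst $y$.

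\noindent\underline{\bf Idea 2}: \emph{Antichains locate congestion coarsely and chains locate it exactly.}
We group the bridges into blocks so that the tree of blocks is shallow. Antichain measurements, which need no loops, find the congested blocks. A block of grade $g$ is then resolved by $O(kg)$ chain measurements, which it can share with blocks above and below it.

\noindent\underline{\bf Idea 3}: \emph{A non-negative vector has few close rivals.}
For a non-negative vector, the sums $\sigma_e$ are monotone along every root path. Hence, if two such vectors have different sums on few edges, those edges must cluster around $O(k)$ places determined by either vector. This makes a union bound small enough to handle all layers of the tree with the same measurements.

\section{Main Results}

\begin{theorem}[Compressive sensing on a tree]\label{thm:tree}
Consider a rooted tree with at most $n$ edges and depth at most $\ell$. There is a random list of $O(\ell+F)$ antichain measurements with the following property. For each non-negative $k$-sparse $x$, with probability at least $1-1/(20k)$, no other non-negative $k$-sparse vector has the same measurements.
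\end{theorem}

\begin{theorem}[Link congestion in a given network]\label{thm:every}
For every connected network $\cN$ and $2\le k\le n/2$:
\begin{enumerate}
\item $m_2^+(\cN,k)=O(D+F)$. If $\cN$ is a tree, then $m_2^+(\cN,k)=\Theta(D+F)$.
\item $m_3^+(\cN,k)=\Theta\big(F+\min_{h\ge1}\{h+k\Gamma(h)\}\big)$.
\item For $M\ge4$, both $m_M^+(\cN,k)$ and $m_M^\pm(\cN,k)$ are $\Theta(k\lceil\log n/\log(kM)\rceil)$.
\end{enumerate}
The upper bounds hold with failure probability at most $1/(10k)$.
\end{theorem}

For example, part 2 gives $\Theta(F)$ on every bridgeless network, where $\Gamma=0$. It also gives $\Theta(F)$ on a line rooted at one end, where $\Gamma(1)=\lceil\log_kn\rceil$.

\begin{theorem}[Link congestion in the worst network]\label{thm:worst}
For $2\le k\le n/2$, the maxima over connected networks with $n$ links have the following orders:
\[
\begin{array}{c|ccc}
 & M\le2 & M=3 & M\ge4\\ \hline
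\max_\cN m_M^+(\cN,k) & n & \sqrt{nk} & k\lceil\log n/\log(kM)\rceil\\
\max_\cN m_M^\pm(\cN,k) & n & \sqrt{nk\log n/\log k} & k\lceil\log n/\log(kM)\rceil
\end{array}
\]
The upper bounds in the second row are attained by fixed lists of probes that work for all $k$-sparse real vectors at once.
\end{theorem}

In the node model of~\cite{FRANTIC}, a probe returns the sum of the delays of the nodes it visits, with multiplicity.

\begin{theorem}[Node congestion without isolation]\label{thm:node}
For $M\ge4$ and $k\ge2$, every connected network has a fixed list of $O(k\lceil\log|\cV|/\log(kM)\rceil)$ $M$-probes that determines every $k$-sparse real vector of node delays.
\end{theorem}

\section{Compressive Sensing on a tree}\label{sec:tree}

We first record two standard tools.

\begin{lemma}[Unconstrained matrices]\label{lem:matrix}
For all integers $n,k\ge2$ and $Q\ge1$, some matrix with $n$ columns, $O(k\lceil\log n/\log(kQ)\rceil)$ rows and entries in $\{0,\dots,Q\}$ is injective on $k$-sparse real vectors.
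\end{lemma}
\begin{proof}
If $n<2k$, take the identity. Otherwise we need every $2k$ columns to be independent. Bshouty and Mazzawi~\cite{BM} show that, for $2\le s\le n$, some $0$--$1$ matrix with $n$ columns and $O(s\log n/\log s)$ rows has every $s$ columns independent over $\mathbb R$. This settles $Q\le k$.

For $Q>k$, use the Gilbert--Varshamov argument with a prime $p\in(Q/2,Q]$. Pick each column in $\mathbb F_p^m$ outside the span of any $2k-1$ or fewer earlier columns. This is possible if $p^m>(np)^{2k}$. Integer vectors that are independent modulo $p$ are independent over $\mathbb R$.
\end{proof}

\begin{lemma}[Random subset sums]\label{lem:LO}
Let $K\subseteq\mathbb R^U$ be a subspace of dimension at most $q$. Let $U_1,\dots,U_r\subseteq U$ with $r\ge q$, and choose subsets $X_i\subseteq U_i$ uniformly and independently. The probability that some vector of $K$ with no zero coordinate sums to zero on every $X_i$ is at most
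\[
\binom rq\ \max_{|I|=q}\ \prod_{i\notin I}(1+|U_i|)^{-1/2}.
\]
\end{lemma}
\begin{proof}
For $|I|=q$, let $K_I\subseteq K$ be the solution space of the equations indexed by $I$. If $K_I$ has a vector with no zero coordinate, choose one, $z_I$, as a function of $K_I$. For some $I$, the space $K_I$ equals the solution space of all $r$ equations. So the event implies that some $z_I$ exists and satisfies every equation outside $I$.

Given $(X_i)_{i\in I}$, these equations hold independently. By Erd\H{o}s's inequality~\cite{Erdos}, a uniformly random subset of $l$ non-zero reals has sum zero with probability at most $\binom l{\lfloor l/2\rfloor}2^{-l}\le(1+l)^{-1/2}$. Now sum over $I$.
\end{proof}

\subsection{Non-negative vectors}

Identify each edge with its lower node. Let $s(v)$ be the number of nodes in the subtree of $v$. For a non-root node $v$ with parent $p$, put $b(v)=\log(s(p)/s(v))$. Write $b(\pi)$ for the sum of $b$ over the nodes of a downward path $\pi$. This sum telescopes, so
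\begin{equation}\label{eq:kraft}
b(\pi)\le\log(n+1),\qquad \sum_\pi2^{-b(\pi)}\le1.
\end{equation}
The second sum runs over the downward paths of a given length that start at a child of a given node. It is at most $1$ because their last nodes have disjoint subtrees.

\noindent\emph{Measurement Design:}
Let $\lambda$ be a sufficiently large absolute constant divisible by $1024$, and set
\[
\mu=\lambda\lceil4\ell+F\rceil,\qquad
w(v)=\lambda+\Big\lfloor\frac{\mu\,b(v)}{4\log(n+1)}\Big\rfloor .
\]
The weights $w$ sum to at most $\mu/2$ on every root path. Visit the non-root nodes in a fixed order, with parents first. Node $v$ draws $w(v)$ colours from $\{1,\dots,\mu\}$, one at a time. Each draw is uniform among the colours not yet held by $v$ or by an ancestor of $v$. Thus, whatever the earlier draws,
\begin{equation}\label{eq:draw}
\Pr[\text{a draw lands in a given set of $a$ colours}]\le2a/\mu .
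\end{equation}
The nodes that hold colour $i$ form an antichain $A_i$. For each $i$ we measure $A_i$ and an independently chosen uniform subset of $A_i$. This gives $2\mu=O(\ell+F)$ measurements.

\noindent\emph{Reconstruction:}
The decoder returns any non-negative $k$-sparse vector that fits the outputs. Fix the true vector $x$, and call every other non-negative $k$-sparse vector a \emph{rival}.

\begin{definition}[Pattern]
For a rival $x'$, let $\Delta=\sigma(x')-\sigma(x)$. The \emph{pattern} of $x'$ is $(U,Z)$, where $U=\supp\Delta$ and $Z=\supp(x'-x)$. Its \emph{weight} is $W=\sum_{v\in U}w(v)$.
\end{definition}

Every vector $z$ satisfies
\begin{equation}\label{eq:invert}
z_v=\sigma_v(z)-\sum_{c\text{ child of }v}\sigma_c(z).
\end{equation}
Hence $U\ne\emptyset$ and $W\ge\lambda$. Define
\[
\psi(a,a')=a\log(1+a'/a)+a'\log(1+a/a').
\]
This function is symmetric, increasing in each argument and homogeneous of degree one, and $\binom{a+a'}a\le2^{\psi(a,a')}$. For a given $W$, we write $\theta=W/\mu$ and $\Psi=\psi(W,\mu)$.

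\begin{lemma}[Few patterns]\label{lem:count}
At most $2^{15\Psi/\lambda}$ patterns have weight $W$.
\end{lemma}
\begin{proof}
Put $u=\lfloor W/\lambda\rfloor$ and $\psi_0=\psi(u,k)$, so that $|U|\le u$. Let $R$ consist of the root and all nodes whose subtree meets $\supp x$. The \emph{anchors} are the root, the nodes of $\supp x$, and the nodes with at least two children in $R$. There are at most $2k$ anchors. The non-root nodes of $R$ split into fewer than $2k$ downward \emph{segments}, each of which has an anchor at its bottom and no other anchor. All of this depends only on $x$. We describe a pattern in three steps.

\emph{The set $U\cap R$.} On a segment, $\sigma(x)$ is constant and $\sigma(x')$ is monotone, so the zeros of $\Delta$ form an interval. Thus $U$ meets the segment in a top piece and a disjoint bottom piece. The lengths of all the pieces have sum at most $u$. This leaves at most $\binom{u+4k}{4k}\le2^{4\psi_0}$ choices.

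\emph{The set $U\setminus R$.} By non-negativity, this set consists of the nodes outside $R$ whose subtree meets $\supp x'$. It splits into $j\le\min\{u,k\}$ disjoint downward paths. Each path hangs from a node of another path or from a node $p\in R$. In the second case, suppose that $p$ is not an anchor, and let $c$ be its only child in $R$. Then $\sigma_p(x)=\sigma_c(x)$ and $\sigma_p(x')>\sigma_c(x')$, so $p\in U$ or $c\in U$.

List the anchors, the nodes of $U\cap R$ and the parents of the latter, in a fixed order. Scan this list from left to right. At each node, output the paths that hang from it and append their nodes to the list. By the previous paragraph every path is output, and the list never exceeds $2u+2k$ nodes.

The sequence of path lengths, which also determines $j$, has at most $\binom{u+k}k\le2^{\psi_0}$ possibilities. The list positions from which the paths hang form a non-decreasing sequence, so they have at most $\binom{2u+2k+j}j\le2^{4\psi_0}$ possibilities.

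Given these data and the earlier paths, each path $\pi_i$ has a known length and hangs from a known node. Applying~\eqref{eq:kraft} $j$ times shows that $2^{-\sum_ib(\pi_i)}$ sums to at most $1$ over all choices of the paths. In a pattern of weight $W$, the sum $\sum_ib(\pi_i)$ is at most $4\theta\log(n+1)$ by the definition of $w$, and at most $k\log(n+1)$ by~\eqref{eq:kraft}. So the paths can be chosen in at most $2^{4\min\{\theta,k\}\log(n+1)}$ ways.

\emph{The set $Z$.} By~\eqref{eq:invert}, $Z$ lies among the nodes of $U$ and their parents. Also $|Z|\le2k$. This leaves at most $\binom{2u+2k}{2k}\le2^{2\psi_0}$ choices.

The logarithm of the total is at most $11\psi_0+4\min\{\theta,k\}\log(n+1)$. Since $u\le W/\lambda$ and $k\le\mu/\lambda$, we have $\psi_0\le\Psi/\lambda$. By concavity of the logarithm,
\[
\min\{\theta,k\}\log(n+1)\le\frac{k\log(n+1)}{\log(k+1)}\log(1+\theta)\le F\log(1+\theta)\le\frac\Psi\lambda .\qedhere
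\]
\end{proof}

\begin{lemma}[Each pattern is detected]\label{lem:detect}
Fix a pattern $(U,Z)$ of weight $W$. The probability that some rival with this pattern has the same measurements as $x$ is at most $2\cdot2^{-\Psi/2^{14}}$.
\end{lemma}
\begin{proof}
The nodes of $U$ make $W$ draws in all.

\emph{Case $\theta\le1/64$.} If exactly one node of $U$ holds colour $i$, then $A_i$ distinguishes $x$ from every rival with this pattern. If there is no such colour, at least $W/2$ of the draws repeat the colour of an earlier one among them. By~\eqref{eq:draw}, this has probability at most
\[
2^W(2\theta)^{W/2}=(8\theta)^{W/2}\le\theta^{W/4}.
\]
Since $\Psi\le W\log(2/\theta)+W\log e\le2W\log(1/\theta)$, this is at most $2^{-\Psi/8}$.

\emph{Case $\theta>1/64$.} Put $r=\mu/1024$ and $\tau=\lceil\theta/2\rceil$. Call a colour \emph{full} if at least $\tau$ nodes of $U$ hold it. The other colours account for fewer than $W/2$ of the draws. So if fewer than $r$ colours are full, some set of $r$ colours receives at least $W/2$ of them. We have $\binom\mu r\le2^{12r}\le2^W$. By~\eqref{eq:draw}, this event therefore has probability at most
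\[
\binom\mu r2^W(2r/\mu)^{W/2}\le2^{-W}.
\]

Now fix a colouring with $r$ full colours. Let $K$ be the space of restrictions to $U$ of the vectors $\sigma(z)$ with $\supp z\subseteq Z$. It has dimension at most $2k$. For every rival with this pattern, $\Delta|_U$ lies in $K$ and has no zero coordinate. Apply Lemma~\ref{lem:LO} to the random subsets of these $r$ colour classes, intersected with $U$. For large $\lambda$ we have $2k\le r/100$, and so $\binom r{2k}\le2^{r/8}$. The probability that some such rival passes these measurements is at most
\[
2^{r/8}(1+\tau)^{-(r-2k)/2}\le(1+\tau)^{-r/4}.
\]

Finally, $\Psi/\mu\le2+\log(1+\theta)\le\min\{130\theta,\,4\log(1+\tau)\}$. Hence both $2^{-W}$ and $(1+\tau)^{-r/4}$ are at most $2^{-\Psi/2^{14}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The set of patterns does not depend on the random choices. For large $\lambda$, Lemmas~\ref{lem:count} and~\ref{lem:detect} bound the failure probability by $2\sum_{W\ge\lambda}2^{-\psi(W,\mu)/2^{15}}$. Put $L=\max\{W,\mu\}$. Since $W,\mu\ge\lambda$,
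\[
\psi(W,\mu)\ge\psi(\sqrt\lambda,L)\ge\sqrt\lambda\log(L/\sqrt\lambda)\ge\tfrac12\sqrt\lambda\log L .
\]
So for large $\lambda$ the failure probability is at most $2\sum_{W\ge1}\max\{W,\mu\}^{-3}\le3/\mu^2\le1/(20k)$.
\end{proof}

\subsection{Vectors of either sign}

Here a cruder bound is enough for our purposes.

\begin{lemma}[Low edges]\label{lem:signed}
Consider a rooted tree with at most $n$ edges and an integer $h\ge33\sqrt{nk}$. Call an edge \emph{low} if its height is at most $h$. Some fixed list of $16h$ antichain measurements determines every $k$-sparse real vector on the low edges.
\end{lemma}
\begin{proof}
All edges below a low edge are low, and fewer than $h$ low edges lie above it. Colour the low edges with $2h$ colours, parents first, choosing uniformly among the colours not used above the current edge. Measure each colour class. Do this for eight independent colourings. These measurements involve only low edges.

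Let $z$ be a vector over $\mathbb F_2$ on the low edges with $j$ non-zero entries, where $1\le j\le2k$. By~\eqref{eq:invert}, $\sigma(z)$ has at least $u=\lceil j/2\rceil$ non-zero entries modulo $2$. Consider the last $u$ of these in the colouring order. Let $C$ be the set of colours used an odd number of times by the earlier ones.

For all measurements of one colouring to vanish modulo $2$, we need $|C|\le u$. In addition, at least $u/2$ of the last $u$ edges must take a colour of $C$ or repeat the colour of an earlier one among them. Each does so with conditional probability at most $2u/h$. So one colouring fails to detect $z$ with probability at most $2^u(2u/h)^{u/2}\le(8j/h)^{j/4}$.

The expected number of vectors $z$ missed by all eight colourings is at most
\[
\sum_{j=1}^{2k}\Big(\frac{en}j\Big)^j\Big(\frac{8j}h\Big)^{2j}\le\sum_{j\ge1}\Big(\frac{128e\,nk}{h^2}\Big)^j\le\sum_{j\ge1}3^{-j}<1 .
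\]
For some outcome, every set of at most $2k$ columns is thus independent modulo $2$, and hence over $\mathbb R$.
\end{proof}

\section{The probing schemes}\label{sec:schemes}

We specify a probe by its multiplicities. By Euler's theorem, they come from a walk whenever the resulting multigraph is connected and has at most two nodes of odd degree.

\subsection{Link Delay Estimation}

\begin{proof}[Upper bounds in Theorem~\ref{thm:every}, parts 1 and 3]
For part 3, let $Q=\lfloor M/2\rfloor-1\ge M/5$. For each row $a$ from Lemma~\ref{lem:matrix}, use the multiplicities $2+2a_e$. As in~\cite{FRANTIC}, subtract the probe that has all multiplicities equal to $2$.

For part 1, take a breadth-first spanning tree and attach every other link as a pendant edge at one of its ends. This gives a tree with $n$ edges and depth at most $D+1$. For an antichain $A$, give multiplicity $0$ to the edges in or below $A$, and multiplicity $2$ to the rest. The output is $2\sum_ed_e-2\sum_{e\in A}\sigma_e(d)$. One extra probe, with $A=\emptyset$, gives the first term. Now apply Theorem~\ref{thm:tree}.
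\end{proof}

\begin{lemma}[Reduction to the bridge tree]\label{lem:reduce}
For every $k$-sparse real $d$, a fixed list of $O(F)$ $3$-probes determines the delays of all links that are not bridges. Given these, each chain or antichain measurement on $T$ takes at most two $3$-probes.
\end{lemma}
\begin{proof}
Let $C$ be a simple path, or a subgraph in which all degrees are even. For $X\subseteq C$, give multiplicity $3$ to $X$, multiplicity $1$ to $C\setminus X$, and multiplicity $2$ to all other links. This is a $3$-probe. Subtracting the probe for $X=\emptyset$ gives $2\sum_{e\in X}d_e$.

Jaeger's $8$-flow theorem~\cite{Jaeger} states that the edge set of a bridgeless graph is the union of three subgraphs with all degrees even. Apply it to the components left by deleting the bridges. Then use Lemma~\ref{lem:matrix} with $Q=1$ on each of the three subgraphs. This proves the first claim.

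The bridges of a root path of $T$ lie on a simple path of $\cN$, which gives the chain measurements. For an antichain $A$, delete $A$ and double the links in the component of the root. Once the known delays are removed, the output is $2\sum_{e\in T}d_e-2\sum_{e\in A}\sigma_e(d)$. Compare this with $A=\emptyset$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:every}, part 2]
Fix $h$ and write $g=g_h$. By Lemma~\ref{lem:reduce}, it suffices to recover the vector $x$ of bridge delays from $O(F+h+k\Gamma(h))$ chain and antichain measurements.

\emph{\underline{Blocks}:}
We partition the heights into \emph{levels}. Each of $1,\dots,h$ is a level. For each $i\ge1$ with $hk^{i-1}<n$, cut $(hk^{i-1},hk^i]$ into at most $\lceil hk^{-i}\rceil$ levels, each consisting of at most $k^{2i}$ consecutive integers. There are at most $2h+\log n+1$ levels.

Next, split $T$ into heavy paths by continuing each edge with a child edge whose subtree is largest. A root path meets at most $1+\log n$ heavy paths. A \emph{block} is a non-empty set consisting of the edges of one heavy path whose heights lie in one level.

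Heights decrease strictly downwards. So a block is a downward path, all its edges have the same grade $i$, and it has at most $k^{2i}$ edges. A root path meets $O(h+\log n)$ blocks.

\emph{\underline{Measurement Design}:}
Form a tree with one edge per block. The parent of a block is the block that contains the edge just above its top edge. The block totals of $x$ form a non-negative $k$-sparse vector on this tree. An antichain measurement on this tree is the antichain measurement of the corresponding top edges in $T$. We take the $O(h+F)$ measurements given by Theorem~\ref{thm:tree}.

Next define, from the bottom up,
\[
p(e)=\max\Big\{g(e),\sum_{c\text{ child of }e}p(c)\Big\}.
\]
By induction, $p(e)$ is the largest total grade of an antichain among $e$ and the edges below it. For each $e$, take $p(e)-\sum_cp(c)$ copies of the root path that ends with $e$. This gives $\Gamma(h)$ paths in all, and each edge $e$ lies on $p(e)\ge g(e)$ of them. On each path we measure $100k$ independent uniformly random subsets.

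\emph{\underline{Reconstructing $x$}:}
Except with probability $1/(20k)$, the antichain measurements determine the block totals. A block of total zero carries no delay, and a block of grade zero is a single edge. Let $Y$ be the union of the blocks with positive total and positive grade. It depends only on $x$, and it has at most $k\cdot k^{2i}\le k^{3i}$ edges of grade $i\ge1$. Any other non-negative $k$-sparse vector with the same block totals differs from $x$ on a set $Z\subseteq Y$ with $1\le|Z|\le2k$.

Fix such a $Z$, and put $q=|Z|$ and $G=\sum_{e\in Z}g(e)\ge q$. For each $e\in Z$, select $g(e)$ of the paths through $e$. The selected paths carry $r$ measurements, where $100k\le r\le100kG$. Let $l_i\le2k$ be the number of edges of $Z$ on the path of the $i$-th of them. Then $\sum_il_i\ge100kG$, and deleting any $q$ terms leaves at least $98kG$. By concavity, $\log(1+l_i)\ge l_i\log(2k)/(2k)$. Also
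\[
\binom rq\le\binom{100kG}G\le(100ek)^G\le(2k)^{5G}.
\]
Apply Lemma~\ref{lem:LO} with $K=\mathbb R^Z$. The probability that some vector with support exactly $Z$ has all chain measurements zero is at most $(2k)^{5G}(2k)^{-98G/4}\le(2k)^{-19G}$. The sum over all $Z$ is at most
\[
\prod_{e\in Y}\big(1+(2k)^{-19g(e)}\big)-1\le\exp\Big(\sum_{i\ge1}k^{3i}(2k)^{-19i}\Big)-1\le\frac1{20k}.
\]
So $x$ is the only non-negative $k$-sparse vector that fits, with probability at least $1-1/(10k)$.
\end{proof}

\begin{proof}[Upper bounds in Theorem~\ref{thm:worst}]
For $M\le2$, probe each link separately. The case $M\ge4$ was treated above. Let $M=3$. The subtrees of the edges in an antichain $A$ are disjoint, so $\sum_{e\in A}\eta(e)\le n$.

Since $\lceil\log z\rceil\le z$ for $z>1$, we have $g_h(e)\le\eta(e)/h$ and hence $\Gamma(h)\le n/h$. Taking $h=\lceil\sqrt{nk}\rceil$ and using~\eqref{eq:F} gives $m_3^+=O(\sqrt{nk})$.

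For delays of either sign, take $h=\lceil33\sqrt{nF}\rceil$ and use Lemma~\ref{lem:reduce}. Lemma~\ref{lem:signed} recovers the bridges of height at most $h$. The bridges of height exactly $h+1$ form an antichain, so there are at most $n/h$ of them. The root paths that end with them cover all bridges of height more than $h$. By Lemma~\ref{lem:matrix}, $O(F)$ chain measurements recover each such path. The total is $O(F+h+nF/h)=O(\sqrt{nF})$.
\end{proof}

\subsection{Node Delay Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:node}]
Take a spanning tree with root $v_0$. Number its edges so that edges with the same upper end are consecutive. Let $z_i$ be the sum of the delays at the two ends of edge $i$, and put $z_0=0$. A loop on edge $i$ adds $z_i$ to the output of the walk that doubles the tree. So we can measure $\sum_ia_iz_i$ for any integers $0\le a_i\le Q=\lfloor M/2\rfloor-1$.

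The vector $z$ need not be sparse. However, its vector of differences $z_i-z_{i-1}$ is $4k$-sparse, because a node contributes to one entry of $z$ as a lower end and to one run of entries as an upper end. Apply Lemma~\ref{lem:matrix}, with sparsity $4k$, to the differences. A row $a$ gives $\sum_ia_iz_i-\sum_ia_{i+1}z_i$, where entries of $a$ beyond the last are zero. Both sums can be measured, so we recover $z$.

For a child $v$ of the root, the outputs of the walks $v_0vv_0$ and $v_0v$ differ by the delay at $v_0$. All other delays now follow from $z$, working down the tree.
\end{proof}

\section{Lower bounds from network structure}\label{sec:lower}

In each argument we draw $d$ from a finitely supported distribution that does not depend on the probes. A valid scheme has average success probability at least $9/10$ on it. Once the scheme's randomness is fixed, the decoder is correct on at most one input per output vector.

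\subsection{Counting outputs}

Put independent uniform delays from $\{1,\dots,B\}$ on $k$ fixed links. Then $(kMB+1)^m\ge0.9B^k$, and letting $B\to\infty$ gives $m\ge k$. Unit delays on $k$ random links give $(kM+1)^m\ge0.9(n/k)^k$. Therefore, on every network,
\begin{equation}\label{eq:count}
m_M^+(\cN,k)\ge k\quad\text{and}\quad m_M^+(\cN,k)=\Omega\big(k\lceil\log n/\log(kM)\rceil\big).
\end{equation}
This completes the case $M\ge4$, and gives $\Omega(F)$ for $M\le3$.

\subsection{Two traversals}

This argument follows those for lines in~\cite{Harvey,WXMT}. In a tree, fix a path of $D$ links, and on it fix $\lfloor D/2\rfloor$ disjoint pairs of adjacent links. The links of this path that a $2$-probe uses form an interval. So do those that it uses exactly once. Hence a probe gives different multiplicities to the two links of at most four pairs.

Put a unit delay on a random link of a random pair. If $m\le\lfloor D/2\rfloor/8$, at least half of the pairs are separated by no probe, so the success probability is at most $3/4$. With~\eqref{eq:count}, this completes part 1 of Theorem~\ref{thm:every}. Taking a line completes the case $M\le2$ of Theorem~\ref{thm:worst}.

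\subsection{Three traversals}

\begin{lemma}[A high bridge needs many endpoints]\label{lem:leg}
Consider a scheme of $m$ $3$-probes for non-negative delays, and a bridge $e$ of height $y\ge100m$. Let $t(e)$ be the number of probes with an endpoint below $e$. Then
\[
\mathbb E\,t(e)=\Omega\Big(k+k\log_k\frac y{100m}\Big).
\]
If the scheme handles delays of either sign, then $\mathbb E\,t(e)=\Omega(k\log_ky)$.
\end{lemma}
\begin{proof}
Let $P$ be a downward path of $y$ bridges that starts with $e$. All our inputs are supported on $P$. Recall from~\eqref{eq:count} that $m\ge k$. Fix the scheme's randomness and write $t=t(e)$.

Call a probe \emph{outer} if it has no endpoint below $e$. An outer probe crosses each bridge of $P$ an even number of times, hence $0$ or $2$ times. The bridges that it crosses form an initial part of $P$. Therefore $P$ splits into at most $m+1$ intervals whose total delays determine all outer outputs. For each of three input distributions, we find how large $t$ must be for the success probability to reach $1/2$.

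\emph{(a) Random positions.} Put unit delays on a uniformly random $k$-subset of $P$. The interval totals take at most $\binom{m+k}k\le(6m/k)^k$ values. Each of the other $t$ probes has at most $3k+1$ outputs. The success probability is thus at most $(6m/y)^k(3k+1)^t$. If it reaches $1/2$, then
\[
t\ge\frac{k\log(y/(100m))}{\log(3k+1)}.
\]

For the other two distributions, fix $\lfloor y/2\rfloor\ge50m$ disjoint pairs of consecutive bridges in $P$. Choose $k'=\lfloor k/2\rfloor$ of them uniformly at random. A pair is \emph{split} if its bridges lie in different intervals, and at most $m$ pairs are split. Let $j$ be the number of chosen pairs that are not split. By Markov's inequality, $j\ge k'/2\ge k/6$ with probability at least $3/4$.

\emph{(b) Random values.} Give each chosen pair the delays $(a,B-a)$, with $a$ uniform in $\{1,\dots,B\}$ and independent across pairs. Condition on the chosen pairs and on the values in the split ones. The outer outputs are now fixed, while $B^j$ inputs remain equally likely. The success probability is thus at most
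\[
\tfrac14+(3kB+1)^t/B^{\lceil k/6\rceil}.
\]
Take $B$ large in terms of $k$. If this bound reaches $1/2$, then $t\ge k/6$.

\emph{(c) Opposite signs.} Give each chosen pair the delays $(1,-1)$, and condition on the set of chosen split pairs. Again the outer outputs are fixed. The other $j$ pairs are uniform among at least $y/4$ unsplit pairs, so at least $(y/(4k))^j$ inputs remain equally likely. Each of the other $t$ outputs is an integer in $[-3k',3k']$. The success probability is thus at most
\[
\tfrac14+(3k+1)^t\,(4k/y)^{\lceil k/6\rceil}.
\]
Since $y/(4k)\ge25$, if this reaches $1/2$ then $t=\Omega(k\log_k(y/k))$.

On each distribution of admissible inputs, the average failure probability is at most $1/10$. So, with probability at least $4/5$ over the scheme's randomness, the success probability is at least $1/2$. Hence $\mathbb E\,t(e)$ is at least $4/5$ of each applicable bound. Averaging (a) and (b) gives the first claim. Averaging (b) and (c) gives the second.
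\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:every}, part 2]
Given a scheme with $m$ probes, put $h=100m$. Let $A$ be an antichain that attains $\Gamma(h)$, with its edges of grade zero removed. The node sets below distinct bridges of $A$ are disjoint, and each probe has two endpoints. By Lemma~\ref{lem:leg},
\[
2m\ge\sum_{e\in A}\mathbb E\,t(e)=\Omega\Big(k\sum_{e\in A}g_h(e)\Big)=\Omega(k\Gamma(h)).
\]
So $h+k\Gamma(h)=O(m)$. Also $F=O(m)$ by~\eqref{eq:count}.
\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{thm:worst} for $M=3$]
For an integer $1\le y\le n$, join $\lfloor n/y\rfloor\ge n/(2y)$ paths of $y$ links at a common root. Attach the remaining links to the root as pendant edges. Either $m>y/100$, or Lemma~\ref{lem:leg} applies to the first link of each of these paths. The expected endpoint counts of these links sum to at most $2m$.

For non-negative delays this gives $m=\Omega(\min\{y,nk/y\})$. Taking $y=\lceil\sqrt{nk}\rceil$ yields $m=\Omega(\sqrt{nk})$.

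For delays of either sign it gives $m=\Omega(\min\{y,(nk/y)\log_ky\})$. Take $y=\min\{n,\lceil\sqrt{nF}\rceil\}$, which is $\Theta(\sqrt{nF})$ by~\eqref{eq:F}. Since $y\ge\sqrt n$, we have $k\log_ky\ge F/2$. Hence $m=\Omega(\sqrt{nF})$.
\end{proof}

\end{document}
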